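# Locality of Optimal Weighted $b$-Matching in Random Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Max-product belief propagation has been proposed for organizing sensors into a maximum weight $b$-matching, but it finds the optimum only when a linear programming (LP) relaxation is tight. We show that the exact optimum can be found locally whether or not the relaxation is tight. Place $N$ sensors uniformly in a cube of volume $N$ in dimension $d\ge2$, join those within a fixed range, and give a link of length $s$ the weight $s^{-p}$. For every $b$, every $p>0$ and every fixed range, the optimal $b$-matching can be computed in $O(\log N)$ rounds of communication between neighbors, with high probability. For $b=1$ and Poisson-distributed sensors, we show that this number of rounds is necessary, and that the LP relaxation is typically loose but is made tight by blossom inequalities of diameter $O(\log N)$. Finally, even with unlimited range, a Poisson process in $\mathbb R^d$, $d\geq 2$, almost surely has exactly one locally optimal $b$-matching for these weights, and the partners of each point are determined by a finite neighborhood.

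## 1 Introduction

Message-passing algorithms are attractive because each node needs only information from nearby nodes. When such an algorithm fails, there are two possible explanations. It may be using nearby information badly, or the answer may really depend on distant data.

Sanghavi, Malioutov and Willsky [15] showed that, given a unique LP optimum, max-product solves weighted matching exactly when the LP relaxation is tight; see also [2]. Their application was sensor network self-organization, in which randomly placed sensors seek a $b$-matching of largest total received power. In their simulations max-product came close to the optimum, with some edges oscillating. In a large network of fixed density such failures are unavoidable for $b=1$, since one isolated, nearly equilateral triangle makes the relaxation loose. This leaves open whether any fast distributed algorithm can reach the true optimum.

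The main contribution of this paper is to show that one can. For power-law weights and any fixed range, the expected fraction of sensors whose optimal links are not determined by their $T$-hop neighborhood is exponentially small in $T$. This holds even if an adversary who knows all the positions chooses the links outside the neighborhood. The range is arbitrary, so the network may be far above its percolation threshold. The weights are not perturbed: the only randomness is in the positions.

In earlier work, Ahn et al. [1] obtained exact matchings from a polynomial-length sequence of max-product runs, and local algorithms such as [4] give approximately optimal weight. Locality of the exact optimum has been studied for *independent* random weights: on sparse random graphs [7], for limits of lattice tori [10], on locally tree-like graphs and graphs of degree at most three [11], and on bipartite graphs [9]. A sensor network has many short odd cycles and unbounded degrees, and all its weights are functions of only $d$ coordinates per node. For Poisson points with unlimited range and $b=1$, Holroyd, Janson and Wästlund [8] proved that locally optimal matchings exist, and asked when they are unique and can be constructed locally. We answer both questions for their one-color model with negative exponent in every dimension $d\ge2$.

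The closest argument to ours is that of Krishnan and Ray [10], which builds on [13]. They alter independent weights locally so as to force an endpoint into a path of disagreement, and they use the cost of reversing a single edge. We use both ideas. Our additions are a geometric gadget that creates endpoints by inserting sensors, a quantitative comparison between visits and endpoints, and an additivity argument that handles adversarial boundary conditions.

Section 2 describes the model, and Section 3 the algorithm. Section 4 proves the main result. Section 5 treats infinite networks and unlimited range.

## 2 Weighted $b$-Matching of Sensors and its LP Relaxation

Fix integers $d\ge2$ and $b\ge1$, an exponent $p>0$ and a range $r>0$. Until Section 5, $r$ is finite. For a locally finite set $X\subset\mathbb R^d$, the graph $G(X)$ joins points at distance less than $r$, with weights
$$w(xy)=f(|x-y|),\qquad f(s)=s^{-p}-t .$$
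The model of [15] has $t=0$. We allow any $0\le t\le r^{-p}$ because Section 5 needs it. The letters $c,C$ denote positive constants that depend only on $d,b,p,r,t$.

A *$b$-matching* is a set of edges in which every vertex has degree at most $b$. We sometimes lower this bound, the *capacity*, at individual vertices. The neighbors of a vertex in a $b$-matching are its *partners*.

Call $X$ *generic* if its edge weights are linearly independent over $\mathbb Q$. Almost every finite tuple is generic. Indeed, a nontrivial combination of the functions $f(|x_i-x_j|)$ is real analytic and unbounded on the connected set of tuples of distinct points, so its zero set is null. A finite generic $X$ has a unique optimal $b$-matching $M^*$.

We write $\omega$ for a unit-intensity Poisson process in a region $\Lambda$. We repeatedly use the Mecke formula [12, Theorem 4.4]: for measurable $F\ge0$,
$$\mathbb E\sum_{y_1,\dots,y_n\in\omega\ \text{distinct}}F(y_1,\dots,y_n;\omega)=\int_{\Lambda^n}\mathbb E\,F(y_1,\dots,y_n;\omega\cup\{y_1,\dots,y_n\})\,dy .$$
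All boxes are axis-parallel. Distances and diameters are Euclidean unless measured in hops.

For $b=1$ the LP relaxation is
$$\textbf{LP}:\quad \max\sum_e w(e)x_e\quad\text{s.t.}\quad \sum_{e\ni v}x_e\le1\ \text{ for all } v,\qquad x\ge0 .$$
The program $\textbf{LP}(R)$ adds the *blossom inequality* $\sum_{e\subset S}x_e\le(|S|-1)/2$ for every odd set $S$ of diameter at most $R$. For generic $X$ both programs have unique optima. A program is *tight* if its optimum is integral, and *loose* otherwise.

## 3 A Local Algorithm for Weighted $b$-Matching

Max-product optimizes over a computation tree, which is obtained by unwinding the cycles in a neighborhood. The following algorithm optimizes over the neighborhood itself. Let $\mathcal N_T(v)$ be the set of sensors within $T$ hops of $v$.

**Local Optimization for Weighted $b$-Matching**

- **(INIT)** Each sensor knows its own position.
- **(ITER)** For $T$ rounds, each sensor sends all the positions it knows to its neighbors.
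- **(ESTIM)** Sensor $v$ computes the optimal $b$-matching of $G(\mathcal N_T(v))$ and outputs its own links in it.

**Remark:** For $T$ of order $\log N$, all neighborhoods contain $O(\log^dN)$ sensors with high probability. The last step takes time polynomial in this number [5].

A $b$-matching is *optimal in* a set $A$ if no change of finitely many edges, all with both endpoints in $A$, gives a heavier $b$-matching. A sensor $v$ is *$T$-settled* if every $b$-matching that is optimal in $\mathcal N_T(v)$ gives $v$ the same partners as $M^*$. The algorithm is correct at every $T$-settled sensor.

**Alternating Trails**

Given $b$-matchings $M$ and $M'$, pair up at each vertex as many edges of $M\setminus M'$ as possible with edges of $M'\setminus M$. Following the pairs splits $M\triangle M'$ into edge-disjoint alternating *trails*. The unpaired edges at a vertex all belong to the matching of larger degree there. Hence switching one trail, in $M$ or in $M'$, leaves every degree between its values in $M$ and $M'$. The two switches change the weight by opposite amounts. This proves the following lemma.

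**Lemma 1** *If $M$ and $M'$ are both optimal in a bounded set $A$, and the points in $A$ are generic, then no trail of $M\triangle M'$ lies entirely in $A$.*

**Example 1:** Consider an isolated path $x_0,\dots,x_{2n+1}$ with $w(x_{i-1}x_i)=\pi_{i-1}+\pi_i$, where all $\pi_i>0$. The weight of a matching is the sum of $\pi_i$ over the vertices it covers, so for $b=1$ the perfect matching is optimal. If $x_0$ and $x_{2n+1}$ are removed, every remaining vertex changes partner. Thus some placements have no locality at all.

## 4 Main Result: The Optimal $b$-Matching is Local

**Theorem 1** *Let $r<\infty$, and let the sensors form a unit-intensity Poisson process in a cube $\Lambda$ of volume $N\ge2$.*

1. *The expected number of sensors that are not $T$-settled is at most $CNe^{-cT}$. Consequently, for every $a>0$ there is $C_a$ such that, for $T\ge C_a\log N$, local optimization outputs $M^*$ with probability at least $1-N^{-a}$. This consequence also holds for exactly $N$ independent uniform sensors.*

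2. *Let $b=1$. With probability tending to one as $N\to\infty$, $\mathbf{LP}$ is loose and $\mathbf{LP}(C\log N)$ is tight. If $T\le c\log N$, any algorithm whose output at $v$ is a function of $v$ and $\mathcal N_T(v)$ finds $M^*$ with probability tending to zero.*

By [15], looseness implies that max-product does not converge. So for $b=1$ max-product fails on typical large networks, although the information needed for the exact answer lies within $O(\log N)$ hops.

### Proof of Part 1: Logarithmically Many Rounds Suffice

Reversing the decision on one edge changes the optimum along a single trail, which has at most two ends. We show that wherever this trail is likely to pass, it is comparably likely to end. It must therefore be short. We then deduce that every long trail is expensive, which prevents any boundary condition from having a distant effect.

**Good cells.** For $z\in\mathbb Z^d$, let $Q_z=z+[0,1)^d$ be the *cell* $z$, and let $U_z$ be the set of points of $X$ at distance less than $r$ from $Q_z$. For a finite set $S$, put
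$$g_S(y)=\sum_{u\in S}f(|y-u|).$$
Given $\rho\ge r+\sqrt d+4$ and $0<\varepsilon<1$, call the cell $z$ *good for $X$* if the following hold, and *bad* otherwise.

- **(G1)** The ball $B(z,2\rho)$ contains at most $1/\varepsilon$ points of $X$, at mutual distances at least $\varepsilon$.
- **(G2)** For all $y\in X\cap Q_z$ and distinct $S,S'\subset U_z\setminus\{y\}$, we have $|\nabla g_S(y)-\nabla g_{S'}(y)|\ge\varepsilon$.
- **(G3)** For each of the $2^d$ orthants with apex $z$, there are points $a_u\in\mathbb Z^d\cap B(z,\rho)$, $u\in U_z$, with two properties. First, the balls $B(a_u,r+3)$ are disjoint, lie in the orthant, and contain no point of $X$. Second, each segment $[u,a_u]$ is at distance at least $\varepsilon$ from the other segments and from $X\setminus\{u\}$.

Goodness depends only on $X\cap B(z,2\rho)$, and it is preserved when points are deleted. If $z$ is good, every edge meeting $U_z$ has weight at most $W:=\varepsilon^{-p}$.

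**Lemma 2** *One can fix $\rho$ and $\varepsilon$ so that the following hold.*

*(a) For a Poisson process in any box, the probability that a given cell is the start of a path of diameter at least $\ell$, all of whose vertices lie in bad cells, is at most $Ce^{-c\ell}$.*

*(b) For every $X$, every cell $z$, all distinct $S,S'\subset U_z$ and every interval $I$,*
$$\operatorname{Vol}\{y\in Q_z:\ z\text{ is good for }X\cup\{y\},\ \ g_S(y)-g_{S'}(y)\in I\}\le C|I|.$$

*Proof.* (a) Since deletion preserves goodness, we may take the process in all of $\mathbb R^d$. In each orthant fix $c\rho^d$ disjoint balls of radius $r+3$ with centers in $\mathbb Z^d\cap B(z,\rho)$. They are empty independently, with a fixed positive probability. Thus, except with probability $Ce^{-c\rho}$, we have $|U_z|\le\rho$ and each orthant has at least $\rho$ empty balls.

On this event, assign distinct empty balls in an orthant to the points of $U_z$ so as to minimize the total length of the segments $[u,a_u]$. Almost surely no two Poisson points are collinear with a lattice point. So each segment avoids all other Poisson points. The segments are also disjoint, since exchanging the targets of two intersecting segments would reduce the total length.

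The gradient difference in (G2) is a nonzero analytic function of $y$, so almost surely it does not vanish at a Poisson point. Hence $\limsup_{\varepsilon\to0}\mathbb P(z\text{ is bad})\le Ce^{-c\rho}$. Fix $\rho$, and then $\varepsilon$, so that $\mathbb P(z\text{ is bad})\le\frac12(15\rho)^{-d}$.

Truncate a path as in (a) when it first reaches distance $\ell/2$ from its start. Let $z_0$ be its first cell, and let $z_{j+1}$ be the cell that follows its last cell within distance $5\rho$ of $z_j$. This gives $n\ge c\ell-C$ bad cells that are pairwise more than $5\rho$ apart, with consecutive ones at most $7\rho$ apart. Their states are independent, and there are at most $(15\rho)^{dn}$ such sequences. The probability is therefore at most $2^{-n}$.

(b) Tile $Q_z$ by cubes of a small constant side. Suppose one of them contains a point $y$ for which $z$ is good for $X\cup\{y\}$. By (G1), the second derivatives of $g_S-g_{S'}$ are bounded by a constant on that cube. By (G2), some partial derivative then has constant sign and absolute value at least $\varepsilon/(2\sqrt d)$ throughout the cube. Integrate in that direction first. ∎

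**Wires.** We would like to attach to a sensor a pendant edge of adjustable weight. A single new sensor will not do, since it interacts with all its neighbors. We use a dense chain of sensors leading to an empty ball.

**Lemma 3** *Let $\Lambda$ be a box with sides at least $4\rho$, let $X\subset\Lambda$ be finite, and let $z$ be a good cell meeting $\Lambda$. For each $u\in U_z$ there are an integer $n_u\le C$, a set $\mathcal W_u\subset(\Lambda\cap B(z,2\rho))^{n_u}$ of tuples called wires, and a function $\nu:\mathcal W_u\to\mathbb R$, with the following properties.*

*(a) For every interval $I\subset[0,W+1]$, the wires in $\mathcal W_u$ with $\nu\in I$ have volume at least $c|I|$.*

*(b) Each wire has two feasible edge sets, "off" and "on". The first lies within the wire. The second has exactly one edge leaving the wire, which goes to $u$, and it weighs $\nu$ more than the first. One point of the wire, its tip, has degree $b$ when the wire is off and $b-1$ when it is on.*

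*(c) Add to $X$ at most one wire for each $u\in U_z$. In any optimal $b$-matching, the edges meeting each wire form its off set or its on set. This remains true if some edges of $G(X)$ are prescribed to be used or unused.*

*Proof.* Since the sides of $\Lambda$ are at least $4\rho$, we can choose the orthant in (G3) so that all the balls $B(a_u,1)$ lie in $\Lambda$. Let $h$ be a small constant, let $H=f(h)$, and define $h'$ by $f(h')=H/2$. As $h\to0$, we have $h'/h\to\alpha:=2^{1/p}$ and $f(\lambda h)/H\to\lambda^{-p}$.

Place points $x_1,\dots,x_{2m}$ in order on the ray from $u$ through $a_u$. The first gap $ux_1$ and the last gap $x_{2m-1}x_{2m}$ have length $h'$, and all other gaps have length $h$. Choose $m$ so that the tip $x_{2m}$ is within $2h$ of $a_u$. For each $j\le m$, place $b-1$ *ballast* points at distance $h/2$ beyond $x_{2j-1}$. Together with $x_{2j-1}$ and $x_{2j}$ they form the $j$th *group*, of $b+1$ points.

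The edges $ux_1,x_1x_2,\dots,x_{2m-1}x_{2m}$ are *path edges*. The remaining edges within groups are *ballast edges*. The off set consists of all ballast edges and $x_1x_2,x_3x_4,\dots,x_{2m-1}x_{2m}$. The on set consists of all ballast edges and $ux_1,x_2x_3,\dots,x_{2m-2}x_{2m-1}$. Let $\nu$ be the weight of the on set minus that of the off set. This gives (b).

To define $\mathcal W_u$, let each point other than the tip move within $\Lambda$ by at most $\delta$. Choose the constant $\delta<h^2$ so small that the weights of the path edges other than the last change by at most $1$ in total. Let the tip be $x_{2m-1}+s\theta$, where the unit vector $\theta$ is within $\delta$ of the direction of the ray and $|f(s)-H/2|\le W+3$. Then
$$\nu=H/2-f(s)+\eta,$$
where $|\eta|\le1$ and $\eta$ does not depend on the tip. The unperturbed points lie in $\Lambda$ by convexity, so at least a $2^{-d}$ fraction of each $\delta$-ball is available. The tip lies in $B(a_u,1)$. Integrating over the tip in polar coordinates proves (a).

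For (c), set $\pi=0$ on $X$ and on the tips, and $\pi=H/2$ on all other wire points. With $\tilde w(xy)=w(xy)-\pi(x)-\pi(y)$, we have
$$w(M)=\sum_{e\in M}\tilde w(e)+\sum_x\pi(x)\deg_M(x). \tag{1}$$
The path edges of a wire satisfy $\sum|\tilde w|\le W+4$. We claim that, for some $c_1>0$ independent of $h$ and all small $h$, ballast edges have $\tilde w\ge c_1H$, while all remaining edges meeting a wire have $\tilde w\le-c_1H$. The cases are as follows, with lengths correct up to $o(h)$.

- Between two non-tip points of one wire, $\tilde w$ changes sign at length $h$. Ballast edges have length at most $h/2$. The other non-path edges have length at least $3h/2$.
- Between a non-tip point and either $u$ or the tip of the same wire, $\tilde w$ changes sign at length $\alpha h$. Ballast edges have length $(\alpha-\frac12)h$. The other non-path edges have length at least $(\alpha+\frac12)h$.
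- An edge from a non-tip point to $X\setminus\{u\}$ or to another wire has length at least $\varepsilon/2$. So $\tilde w\le(\varepsilon/2)^{-p}-H/2$.
- A tip has no edge to $X$ or to another tip.

Let $M$ be optimal. Compare it with the $b$-matching that keeps its edges in $G(X)$ and sets every wire off. The latter saturates all wire points. By (1), $M$ gains at most $(W+4)/\varepsilon$ on path edges. It loses at least $\min(c_1,\frac12)H$ if it omits a ballast edge, uses one of the remaining edges, or leaves a non-tip wire point unsaturated. For small $h$, none of these can occur. So each of $x_1,\dots,x_{2m-1}$ meets exactly one path edge of $M$, and the wire is off or on. ∎

**Reversing one edge.** Let $\omega$ be Poisson in a box $\Lambda$ with sides at least $4\rho$. Fix disjoint pairs $e_1,\dots,e_k$ of points of $\Lambda$, each of length less than $r$, and let $X$ be $\omega$ together with these $2k$ points. We exclude a null set of positions of the pairs, so that $X$ is almost surely generic.

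Prescribe each of $e_1,\dots,e_{k-1}$ to be used or unused. *Problem 0* also forbids $e_k$, and *problem 1* requires it. Let $M_0,M_1$ be their optima and put $D=M_0\triangle M_1$. A trail of $D$ avoiding $e_k$ could be switched to improve one of the two optima. Hence $D$ is a single trail through $e_k$. Call a vertex an *end* of $D$ if its degrees in $M_0$ and $M_1$ differ. There are at most two ends.

**Lemma 4** *If $B(z,2\rho)$ contains none of the $2k$ fixed points, then*
$$\mathbb P\big(z\text{ is good and }D\text{ has a vertex in }Q_z\big)\le C\,\mathbb P\big(D\text{ has an end in }B(z,2\rho)\big).$$

*Proof.* We may assume that $Q_z$ meets $\Lambda$. For $S\subset U_z$, let $V_i(S)$ be the optimal value of problem $i$ when each point of $S$ has its capacity lowered by one. If $z$ is good for $X$, put
$$\Delta(X)=\max_{S\subset U_z}\big|(V_1-V_0)(S)-(V_1-V_0)(\emptyset)\big|.$$
Otherwise put $\Delta(X)=0$. We compare both sides of the inequality with $\mathbb E\Delta$.

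Add a point $y\in Q_z\cap\Lambda$ to $X$. Suppose that $z$ is good for $X\cup\{y\}$, and hence for $X$, and that $y$ has different partner sets $S_0,S_1$ in the two optima. Comparing these two choices in each problem gives
$$V_0(S_1)-V_0(S_0)\le g_{S_0}(y)-g_{S_1}(y)\le V_1(S_1)-V_1(S_0),$$
where the $V_i$ refer to $X$. This interval has length at most $2\Delta(X)$, and there are at most $4^{1/\varepsilon}$ pairs $(S_0,S_1)$. By Lemma 2(b), such points $y$ have total volume at most $C\Delta(X)$. By the Mecke formula, the left side of the lemma is at most $C\,\mathbb E\Delta$.

Now suppose $\Delta(X)>0$. Adding the points of a maximizing set one at a time, we find $S\subset U_z$ and $u\in U_z\setminus S$ such that
$$\theta_i=V_i(S)-V_i(S\cup\{u\})\qquad\text{satisfy}\qquad|\theta_0-\theta_1|\ge\varepsilon\Delta(X).$$
Lowering a capacity in $U_z$ costs between $0$ and $W$, so $\theta_0,\theta_1\in[0,W]$.

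Attach a wire with $\nu\in(W,W+1]$ to each point of $S$, and a wire with $\nu$ strictly between $\theta_0$ and $\theta_1$ to $u$. By Lemma 3, the set of wires that are on in problem $i$ maximizes $V_i(Y)+\sum_{v\in Y}\nu_v$ over $Y\subset S\cup\{u\}$. The wires at $S$ are thus on in both problems, and the wire at $u$ is on in exactly one. Its tip is an end of $D$.

We have found, for some $n\le C$, a set of $n$-tuples of volume at least $c\Delta(X)$ whose addition produces the following event $\mathcal E$: the ball $B(z,2\rho)$ contains an end of $D$ and at most $C$ points. Apply the Mecke formula to $1_{\mathcal E}$ times the number of $n$-tuples in this ball, and sum over $n\le C$. On $\mathcal E$ the number of tuples is bounded, so $c\,\mathbb E\Delta\le C\,\mathbb P(\mathcal E)$. ∎

**Proposition 1** *Let $o$ be an endpoint of $e_k$, and suppose the endpoints of $e_1,\dots,e_{k-1}$ are at distance at least $2R$ from $o$. Then $D$ reaches distance $R$ from $o$ with probability at most $Ce^{-c\sqrt R}$.*

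*Proof.* We may assume that $R$ is large. Let $\phi(s)$ be the probability that $D$ reaches distance $s$ from $o$. Let $\psi(s)\le2\phi(s)$ be the expected number of ends at distance at least $s$.

Put $\ell=\sqrt R$ and let $\ell\le s\le R-3\ell$. If $D$ reaches distance $s+3\ell$, it crosses the annulus with radii $s+\ell$ and $s+2\ell$. By Lemma 2(a), outside an event of probability $\eta=CR^de^{-c\ell}$ it has a vertex there in a good cell $z$. The corresponding balls $B(z,2\rho)$ lie between radii $s$ and $s+3\ell$, avoid the fixed points, and have bounded overlap. Summing Lemma 4 over these cells gives
$$\phi(s+3\ell)\le C\big(\psi(s)-\psi(s+3\ell)\big)+\eta. \tag{2}$$
Since $\psi\le2\phi$, it follows that $\psi(s+3\ell)\le(1-c)\psi(s)+2\eta$. Iterating from $s=\ell$ gives $\psi(R-3\ell)\le Ce^{-c\sqrt R}$. One more use of (2) bounds $\phi(R)$. ∎

**Long trails are expensive.** Proposition 1 concerns changes that are specified in advance. To handle an adversary we need a statement about all trails at once.

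Let $\Pi$ be a box with sides between $L$ and $3L$, and put $\ell=(\log L)^3$. Let $M^\circ$ be the optimum of $G(\omega\cap\Pi)$. Call $\Pi$ *rigid* if the following hold in this graph.

- **(R1)** Every path of diameter at least $\ell$ has a vertex in a cell that is good for $\omega\cap\Pi$.
- **(R2)** If $M^\dagger$ is a $b$-matching and $M^\dagger\triangle M^\circ$ is connected with diameter at least $L/2$, then $w(M^\dagger)<w(M^\circ)-2W$.

**Proposition 2** *The probability that $\Pi$ is rigid tends to one as $L\to\infty$, uniformly in $\Pi$.*

*Proof.* Set
$$\kappa=L^{-1/10},\qquad k=\lceil3W/\kappa\rceil,\qquad s=L^{1/2},\qquad q=20d.$$
For an edge $e$, let $M^e$ be the best $b$-matching that disagrees with $M^\circ$ on $e$, and put $\operatorname{gap}(e)=w(M^\circ)-w(M^e)$. Call a vertex *soft* if it lies in a good cell and meets an edge of gap at most $\kappa$. We first show that each of the following events has probability tending to one.

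1. (R1) holds.
2. For every edge $e$, the set $M^e\triangle M^\circ$ lies within distance $\ell$ of $e$.
3. For all $j\le k$, all edges $e_1,\dots,e_j$ at mutual distances at least $3s$, and all prescriptions on $e_1,\dots,e_{j-1}$, the trail $D$ obtained by reversing $e_j$ lies within distance $s$ of $e_j$.
4. There are no $q$ soft vertices whose mutual distances all lie in $[2\ell,12q\ell]$.

Event 1 follows from Lemma 2(a). By Proposition 1 and the Mecke formula, events 2 and 3 fail with probabilities at most $CL^de^{-c\sqrt\ell}$ and $k(CL^d)^ke^{-cL^{1/4}}$. Both tend to zero.

Suppose event 2 holds and $y_1,\dots,y_q$ violate event 4. Let $S_j$ be the partner set of $y_j$ in $M^\circ$. For each $j$, some $b$-matching of weight at least $w(M^\circ)-\kappa$ gives $y_j$ a different set $S_j'$ and leaves the partners of the other $y_i$ unchanged. Let $V(S_1,\dots,S_q)$ be the optimal value on the remaining points, with capacities lowered by one on these sets. Then
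$$0\le g_{S_j}(y_j)-g_{S'_j}(y_j)+V(S_1,\dots,S_q)-V(S_1,\dots,S'_j,\dots,S_q)\le\kappa .$$
Fix the remaining points and the cells containing $y_1,\dots,y_q$. There are boundedly many choices of the sets $S_j,S'_j$. For each choice, Lemma 2(b) bounds the volume of possible tuples by $(C\kappa)^q$. There are at most $CL^d\ell^{dq}$ choices of cells. By the Mecke formula, the probability is at most $CL^d\ell^{dq}\kappa^q=CL^{-d}\ell^{dq}$, which tends to zero.

Now assume that all four events hold and that $L$ is large. Let $P=M^\dagger\triangle M^\circ$ be connected with diameter at least $L/2$. Since $ks=o(L)$, we can choose vertices $v_1,\dots,v_k$ of $P$ at mutual distances at least $4s$. Around each $v_i$, the set $P$ crosses the $q$ annuli with radii $4j\ell$ and $(4j+2)\ell$, $1\le j\le q$. By event 1, it has a vertex in a good cell in each annulus. By event 4, one of these vertices is not soft. We obtain edges $e_1,\dots,e_k\in P$ at mutual distances at least $3s$, each with gap greater than $\kappa$.

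Let $M^{(j)}$ be the best $b$-matching that disagrees with $M^\circ$ on all of $e_1,\dots,e_j$, with $M^{(0)}=M^\circ$. We claim that $D_j=M^{(j-1)}\triangle M^{(j)}$ lies within distance $s$ of $e_j$. By induction, $M^{(j-1)}$ agrees with $M^\circ$ on $e_j$. So $M^{(j-1)}$ and $M^{(j)}$ are the optima for the two decisions on $e_j$, under the same prescription on the earlier edges. Event 3 proves the claim.

The sets $D_j$ are therefore vertex-disjoint. Hence $M^\circ\triangle D_j$ is a $b$-matching that disagrees with $M^\circ$ on $e_j$, and
$$w(M^{(j-1)})-w(M^{(j)})=w(M^\circ)-w(M^\circ\triangle D_j)\ge\operatorname{gap}(e_j)>\kappa .$$
Summing over $j$ gives $w(M^\dagger)\le w(M^{(k)})<w(M^\circ)-3W$, which proves (R2). ∎

**From boxes to the whole network.** Let $L_0>r$ be a large constant. Divide $\Lambda$ into cubic *blocks* of a common side $L\in[L_0,2L_0]$. If $\Lambda$ is too small for this, every component has bounded hop diameter and Part 1 is immediate.

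Two blocks are adjacent if their closures meet. For a block $A$, let $A^+$ be the box formed by $A$ and its adjacent blocks. Call $A$ a *rigid block* if the box $A^+$ is rigid, and let $M_A$ be the optimum of $G(\omega\cap A^+)$.

**Lemma 5** *Let $A$ be a rigid block. Let $X\subset\Lambda$ agree with $\omega$ in $A^+$, with capacity $b$ there and arbitrary capacities elsewhere. If $M$ is a feasible edge set of $G(X)$ that is optimal in $A^+$, then $M$ agrees with $M_A$ on all edges meeting $A$.*

*Proof.* Otherwise some trail of $M\triangle M_A$ meets $A$. By Lemma 1 it leaves $A^+$, so it has a subtrail in $A^+$ whose endpoints are at distance at least $L-r$. By (R1), this subtrail has a vertex in a good cell within distance $\ell+r$ of each endpoint. Let $P$ be the part between these two vertices. Its first and last edges have weight at most $W$.

Form $P'$ by dropping from $P$ those of these two edges that lie in $M_A$. Form $P''$ by dropping those that lie in $M$. Switching $P'$ in $M$ increases no degree, so optimality gives $w(P'\cap M_A)-w(P'\cap M)\le0$. It follows that
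$$w(P''\cap M_A)-w(P''\cap M)\le2W.$$
Switching $P''$ in $M_A$ also increases no degree, and $P''$ has diameter at least $L-2\ell-5r\ge L/2$. This contradicts (R2). ∎

A *cluster* is a connected component of non-rigid blocks. At most $C_d^{\,n}$ connected sets of $n$ blocks contain a given block, where $C_d$ depends only on $d$. Each such set includes at least $n/3^d$ blocks whose boxes $A^+$ are disjoint, and these blocks are rigid independently. By Proposition 2, we can fix $L_0$ so that
$$\mathbb P(\text{a given block lies in a cluster of at least }n\text{ blocks})\le e^{-n}. \tag{3}$$

Let $v$ be a sensor in a block $A_0$. Let $\mathcal C$ be the cluster of $A_0$, or just $\{A_0\}$ if $A_0$ is rigid. Let $Z$ be the union of all blocks within two steps of $\mathcal C$, and let $K$ be the component of $v$ in $G(\omega\cap Z)$. A shortest path has at most two vertices in any set of diameter less than $r$. So $K\subset\mathcal N_T(v)$ whenever $T\ge C|\mathcal C|$.

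For such $T$, let $M$ be optimal in $\mathcal N_T(v)$, and hence in $K$. Reoptimize it within the other components of $G(\omega\cap Z)$. This makes it optimal in $Z$ and does not change its edges at $v$. By Lemma 5, $M$ and $M^*$ now agree on all edges meeting a rigid block in or adjacent to $\mathcal C$. If $A_0$ is rigid, they agree at $v$. Otherwise a trail of $M\triangle M^*$ through $v$ would be confined to $\mathcal C$, contrary to Lemma 1. Thus $v$ is $T$-settled.

By (3) and the Cauchy–Schwarz inequality, each block contains on average at most $Ce^{-cT}$ sensors that are not $T$-settled. Summing over blocks proves the first assertion, and Markov's inequality gives the second. Conditioning on $|\omega|=N$ multiplies probabilities by at most $C\sqrt N$, which gives the last assertion. ∎

### Proof of Part 2: Blossoms are Small, and Logarithmically Many Rounds are Needed

Let $b=1$. A cube of side $4r$ contains an isolated, nearly equilateral triangle with positive probability, by an event depending only on that cube. There are $cN$ disjoint such cubes, so such a triangle exists with probability tending to one. Putting $\frac12$ on its three edges beats any single edge. Hence **LP** is loose.

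For tightness we use the certificate produced by Edmonds' algorithm [3, 6]. It consists of a laminar family of odd sets, called blossoms, and numbers $\lambda_v,\mu_S\ge0$ for vertices $v$ and blossoms $S$, such that
$$\lambda_u+\lambda_v+\sum_{S\ni u,v}\mu_S\ge w(uv)\quad\text{for every edge }uv.$$
The matching $M^*$ uses only edges at which equality holds, covers every $v$ with $\lambda_v>0$, and has $(|S|-1)/2$ edges inside each blossom $S$. Moreover, for each maximal blossom $S$ and each $v\in S$, there is a perfect matching $M_v$ of $S\setminus\{v\}$ that uses only equality edges and has $(|S'|-1)/2$ edges inside every blossom $S'\subset S$.

Fix such $S$ and $v$. Let $\beta$ be the vertex of $S$ that $M^*$ does not match inside $S$, and let $v'$ be its partner, if it has one. Let $M'$ consist of $M_v$ and the edges of $M^*$ disjoint from $S$. The same certificate shows that $M'$ is optimal in the graph with $v$ and $v'$ deleted. Also, $M'\triangle M^*$ contains a path from $v$ to $\beta$, which is trivial if $v=\beta$.

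By Lemma 5, a nontrivial such path avoids every rigid block $A$ with $v,v'\notin A^+$. So it visits at most $2\cdot3^d$ rigid blocks, and therefore boundedly many clusters. By (3), with probability tending to one all clusters have $O(\log N)$ blocks. Then $|v-\beta|=O(\log N)$ for every $v\in S$, and all blossoms have diameter at most $C\log N$. The certificate is thus dual feasible for $\mathbf{LP}(C\log N)$, with value $w(M^*)$. This program is therefore tight.

For the lower bound we realize Example 1 with $n=T+1$. Put $\pi_0=f(3r/4)/2$, and choose $x_0$ in a small ball inside a thin straight tube. Successively choose $x_i$ further along the tube so that
$$\pi_i:=f(|x_i-x_{i-1}|)-\pi_{i-1}$$
lies in a short fixed interval around $\pi_0$. Each choice has volume at least $c$. Consecutive distances are close to $3r/4$, so the points form an induced path. Enclose all these paths, with margin $r$, in a box $Q$ of length $O(n)$ and constant width.

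The sensor $x_n$ has the same $T$-hop neighborhood whether $\omega\cap Q$ equals $\{x_0,\dots,x_{2n+1}\}$ or $\{x_1,\dots,x_{2n}\}$, but its optimal partner differs. So for each tuple the algorithm errs on one of these two configurations. The tuples have total volume at least $c^{2n+2}$. Hence $\omega\cap Q$ is a configuration forcing an error with probability at least
$$\tfrac12c^{2n+2}e^{-|Q|}\min(1,|Q|^{-2})\ge e^{-Cn}.$$
The cube $\Lambda$ contains $cN/n$ disjoint such boxes, and these events are independent. If $T\le c\log N$ with $c$ small, one of them occurs with probability tending to one. ∎

## 5 Infinite Networks and Unlimited Range

The experiments of [15] keep the region and the range fixed while $N$ grows. At unit density this corresponds to $r\to\infty$. We now allow $0<r\le\infty$, and let $\omega$ be Poisson in all of $\mathbb R^d$.

An *$R$-completion* is a finite set $X$ that agrees with $\omega$ in $B(0,R)$, with capacity $b$ inside this ball and any capacities in $\{0,\dots,b\}$ outside. When $r=\infty$, a completion may use any range in $[R,\infty]$. The first part of the next theorem is a form of strong stabilization in the sense of [14].

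**Theorem 2** *Let $d\ge2$, $b\ge1$, $p>0$, $t=0$ and $0<r\le\infty$. Almost surely the following hold.*

1. *For each $y\in\omega$ there are a set $S^*(y)\subset\omega$ and a finite $R$ such that $y$ has partner set $S^*(y)$ in every optimum of every $R$-completion. If $r=\infty$, then $|S^*(y)|=b$.*
2. *Exactly one $b$-matching of $G(\omega)$ is optimal in $\mathbb R^d$. Its partner sets are the sets $S^*(y)$.*

For $b=1$ and $r=\infty$, the matchings that are optimal in $\mathbb R^d$ are the one-color $(-p)$-minimal matchings of [8]. So for $d\ge2$ there is exactly one such matching, and it is a finitary factor of the points. No translation invariance is assumed in the uniqueness statement.

For a completion $X$ and a set $S$ of its points of positive capacity, let $J_X(S)\le0$ be the change in optimal value when the capacities on $S$ are lowered by one. This is nonincreasing in $S$.

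**Lemma 6** *Let $r<\infty$ and $0\le t\le r^{-p}$. Almost surely, for every bounded set $Y$ there is an $R$ with the following property. All optima of all $R$-completions agree on the edges meeting $Y$, and for each $S\subset\omega\cap Y$ the number $J_X(S)$ is the same for all $R$-completions $X$.*

*Proof.* Divide $\mathbb R^d$ into blocks of side $L_0$. Lemma 5 and (3) apply unchanged. Let $Z$ consist of the blocks $A$ for which $A^+$ meets $Y$, together with all clusters containing or adjacent to these blocks. By (3), $Z$ is bounded. Every block $A$ outside $Z$ and adjacent to it is rigid, and its box $A^+$ misses $Y$. Choose $R$ so that $B(0,R)$ contains $Z$ and all these boxes.

By Lemma 5, every optimum uses the same edges between $Z$ and its complement, whatever the completion and whatever the set $S$. Once these edges are fixed, the problem splits in two. The part inside $Z$ has a unique optimum and does not depend on the completion. The part outside $Z$ does not depend on $S$. ∎

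To pass to unlimited range we subtract a constant from all weights, a device related to the dilution used by Wästlund [16]. Write $J^\tau_X(S)$ for the quantity $J_X(S)$ computed with weights $|x-y|^{-p}-\tau$.

**Lemma 7** *For every completion $X$ and every $\tau>0$, we have $|J_X^\tau(S)-J_X^0(S)|\le\tau|S|$.*

*Proof.* By telescoping, it suffices to lower a single capacity, at a point $u$. Both optimal values are piecewise linear functions of the subtracted constant. Away from breakpoints, each slope is minus the number of edges in any optimum. So it suffices to find optima of the two problems whose sizes differ by at most one.

Let $M$ be optimal before the capacity is lowered, and $M'$ after. If $M$ remains feasible, it is optimal for both problems. Otherwise $\deg_M(u)>\deg_{M'}(u)$, so some trail $P$ ends at $u$ with an unpaired edge of $M$. Then $M\triangle P$ is feasible for the lowered problem, and $M'\triangle P$ is feasible for the original one. Their total weight equals that of $M$ and $M'$, so both are optimal. The sizes of $M$ and $M\triangle P$ differ by at most one. ∎

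**Proof of Theorem 2.** For $r<\infty$, Part 1 is contained in Lemma 6. Let $r=\infty$.

Edges of nonpositive weight can be discarded. So for $R\ge\tau^{-1/p}$, the quantity $J^\tau_X$ belongs to the finite-range model with range $\tau^{-1/p}$ and $t=\tau$. Apply Lemma 6 for each rational $\tau>0$, and then Lemma 7. For each finite $S\subset\omega$, the values $J_X(S)$ over all $R$-completions lie in an interval of length $2\tau|S|$ once $R$ is large. Hence they converge, uniformly over completions, to a limit $J(S)$ as $R\to\infty$.

Add a point $y$ to $\omega$, and for $S\subset\omega$ with $|S|\le b$ put
$$\Phi(S)=g_S(y)+J(S).$$
The function $J$ does not depend on $y$, and the differences $g_S-g_{S'}$ are nonconstant and analytic. So for almost every $y$ these countably many values are distinct.

Let $X_n$ be any $R_n$-completions with $R_n\to\infty$. Let $S_n$ be the partner set of $y$ in any optimum of $X_n\cup\{y\}$. Along a subsequence, $S_n$ consists of a fixed set $S\subset\omega$ and possibly some points tending to infinity. For every $S'\subset\omega$ with $|S'|\le b$, and large $n$,
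$$g_{S'}(y)+J_{X_n}(S')\le g_{S_n}(y)+J_{X_n}(S_n)\le g_S(y)+o(1)+J_{X_n}(S).$$
Thus $S$ is the unique maximizer of $\Phi$, whatever sequence was chosen. By the Mecke formula, almost surely every $y\in\omega$ has a set $S^*(y)$ with the following property. For every $R'$, if $R$ is large enough, then in every optimum of every $R$-completion the partners of $y$ are $S^*(y)$ and possibly some points farther than $R'$ from $y$.

Call $y$ *deficient* if $|S^*(y)|<b$. Suppose that distinct points $y,y'$ are deficient and $y'\notin S^*(y)$. In the optimum of $\omega\cap B(0,R)$, for large $R$, they are not partners. Each is either unsaturated or has an edge of weight less than $w(yy')/2$. Dropping at most one such edge at each and adding $yy'$ increases the weight, a contradiction. So any two deficient points are partners, and there are at most $b$ of them.

The property defining $S^*(y)$ does not depend on the choice of origin. The deficient points therefore form a stationary point process with at most $b$ points, and such a process is almost surely empty. Every $S^*(y)$ has $b$ elements, which leaves no room for distant partners. This proves Part 1.

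By Part 1, the optima of $\omega\cap B(0,R)$ are eventually constant at each point, so the sets $S^*(y)$ define a $b$-matching. A finite improvement of it would also improve one of these optima. It is therefore optimal in $\mathbb R^d$.

Conversely, let $M$ be optimal in $\mathbb R^d$. Let $X$ consist of $\omega\cap B(0,R)$ and all partners of these points. Lower the capacity of each point of $X$ by its number of partners outside $X$. This is an $R$-completion, and the restriction of $M$ is an optimum for it. Taking $R$ large shows that each $y$ has partner set $S^*(y)$ in $M$. ∎

**Remark:** The constants in Theorem 1 come from rare local configurations and are far too large to predict performance at the network sizes simulated in [15]. For unlimited range, Theorem 2 gives a finite radius but no rate.
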